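# Perfect Refinement of Length-Bounded Mode Languages in Polynomial Time per Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing two clauses for subsume-equivalence is NP-complete, so efficient non-redundant searches in ILP have used weaker notions of equivalence. We show that a complete search does not need this weakening. Fix any function-free, untyped clause language with input/output mode declarations. Its clauses can be listed in order of length, exactly one reduced clause from each subsume-equivalence class, with delay polynomial in the length. For each length bound, a refinement operator that is *perfect* for ordinary subsumption can be tabulated in polynomial time per equivalence class. The listing result extends to finite sets of clauses with a common head. The algorithms are deterministic and store tables of size comparable to their output.

The main ingredient is a counting theorem. Whatever the modes, if the language has infinitely many classes, then clauses up to renaming outnumber classes by only a polynomial factor. For spaces restricted by a most specific clause or by types, we obtain a perfect operator with polynomially many steps and membership tests per clause up to renaming.

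## 1 Introduction

A learner that searches a space of clauses should meet every hypothesis, and should meet it once. Badea and Stanciu [1] called a refinement operator *perfect* if it achieves this with steps that are as small as possible. They constructed one for clauses with mode declarations, bounded by a most specific clause (MSC). To do so they replaced subsumption by *weak* subsumption, in which a substitution may not identify literals.

The replacement leaves logical duplicates in the space. With the mode $p(+,-)$ and the MSC $h(A)\leftarrow p(A,B),p(A,C)$, the clauses

$$h(X)\leftarrow p(X,Y)\qquad\text{and}\qquad h(X)\leftarrow p(X,Y),\,p(X,Z)$$

are different hypotheses for weak subsumption, although they are equivalent. Filtering out such duplicates looks expensive: equivalence is NP-complete [3], and recognizing reduced clauses is coNP-complete [8].

Other approaches make similar concessions. Object identity [5] replaces equivalence by renaming. Graphs can be listed up to isomorphism with polynomial delay, as shown by Goldberg [7] and, for monotonic classes, by Ramon and Nijssen [14]. The recent symmetry breaking of Cropper, Cerna and Järvisalo [4] removes only some of the renamings, because recognizing them is as hard as graph isomorphism.

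We remove all subsume-equivalent duplicates at polynomial cost. For every fixed function-free, untyped mode language we prove the following.

- Its hypotheses can be listed without repetition, shortest first, with polynomial delay (Theorem 16). So can its programs with a common head (Theorem 18). For non-recursive languages, this lists conjunctive queries, and unions of them, up to logical equivalence.
- A perfect operator for ordinary subsumption on the hypotheses of length at most $m$ can be tabulated in time $m^{O(1)}$ per hypothesis (Theorem 16).

As far as we know, such bounds were not known even for one binary predicate without mode restrictions.

The algorithm exploits a feature usually regarded as a defect. In the example, adding a literal leads from the first clause to the second, and the substitution $\{Z/Y\}$ leads back. The equivalence classes are exactly the strongly connected components of an *improper* refinement operator, so they can all be found together, without any subsumption test. Section 3 does this, also in the presence of an MSC.

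This method pays for every clause up to renaming, reduced or not. Most of the paper (Section 4) is devoted to showing that, in a full mode language, the waste is only polynomial. Reduced clauses correspond to cores of graphs, and much is known about when a binomial random graph is a core [2, 17]. Those results do not apply here. We count unlabelled objects by their number of literals, the number of variables is free, and the modes can impose a very unlikely global condition.

## 2 Clauses and refinement operators

A *language* consists of a head atom, finitely many constants, and finitely many body predicates of positive arity. Each body predicate has one or more *modes*, which mark every argument position as input or output. There are no function symbols, types, recall bounds or depth bounds. The language is fixed, and all constants and exponents may depend on it. Running times refer to a random access machine with logarithmic cost.

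Let $T$ be the set of head variables and constants. From now on, *variable* means a variable outside $T$, a *term* is a variable or an element of $T$, and substitutions fix $T$. We identify a clause $C$ with its set of body literals. Its length is $|C|$, and $\Box$ is the clause with empty body.

**Definition 1.** An ordering of a clause is *admissible* iff each literal has a mode whose input arguments belong to $T$ or occur in earlier literals. A clause is *valid* iff it has an admissible ordering. A literal is *introducing* in an ordering iff it contains the first occurrence of some variable.

As in [1], an output position may hold a term that has occurred before. An admissible ordering of a valid clause can be found greedily.

**Lemma 2.** *(a) Instances and unions of valid clauses are valid.*

*(b) Adding a literal without new variables preserves validity.*

*(c) Deleting non-introducing literals from an admissible ordering leaves a valid clause with the same variables.*

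*Proof.* For (a), instantiate or concatenate admissible orderings and drop repeated literals. For (b), put the literal last. For (c), no first occurrence is deleted. ∎

**Definition 3.** We write $C\succeq D$ iff $C\theta\subseteq D$ for some substitution $\theta$. The associated equivalence is $\sim$, and the strict order is $\succ$. A *hypothesis* is a $\sim$-class of valid clauses, and its length is that of its shortest member. A *shape* is a class of valid clauses under renaming of variables.

A *retraction* of $C$ is an idempotent substitution $f$ with $Cf\subseteq C$. Then $Cf$ consists of the literals of $C$ that contain no variable moved by $f$. A clause is *reduced* iff it is not equivalent to a proper subset of itself. Every clause has a retraction onto a reduced clause. The reduced clauses of a class are its shortest members and are renamings of each other [13, 9]. By Lemma 2(a), the reduction of a valid clause is valid.

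Let $N_m$ be the number of shapes of length exactly $m$, and $R_m$ the number of hypotheses of length at most $m$. Removing the last literal of an admissible ordering shows that

$$N_m\le O(m^r)\,N_{m-1},\tag{1}$$

where $r$ is the largest arity of a body predicate.

A language is *non-trivial* iff $r\ge2$ and some valid clause contains a variable. Other languages have only finitely many hypotheses, and we disregard them.

**Definition 4** (after [1]). A *refinement operator* on a space of hypotheses assigns to each $C$ a set $\rho(C)$ of its specializations in that space. It is

- *optimal* iff each $\rho(C)$ is finite and computable, every hypothesis is reachable from $\Box$, and any two hypotheses with a common descendant lie on one refinement path;
- *minimal* iff each $\rho(C)$ consists of pairwise incomparable downward covers of $C$ in the space;
- *perfect* iff it is minimal and optimal.

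*Remark.* Perfect operators need a bound on the length in general. Take $T=\emptyset$ and the single mode $p(-,-)$. The three most general hypotheses are $\Box\succ\{p(X,Y)\}\succ\{p(X,Y),p(Y,Z)\}$. Every other hypothesis is subsumed by an oriented path of height 3. Up to equivalence, these paths form an infinite chain with no most general member [11]. Hence a minimal operator on the unbounded space reaches at most three hypotheses.

## 3 From improper to perfect refinement operators

Call a non-empty set $U$ of valid clauses *closed* iff it contains every valid clause that subsumes one of its members. Examples are the set of all valid clauses, those that subsume a given MSC, those that respect given argument types, and those that cover a given number of examples.

Fix a closed set $U$ and a bound $m$. We use Laird's operator [12], restricted to the clauses of $U$ of length at most $m$:

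$D\in\rho_L(C)$ iff either

1. $D=C\cup\{L\}$ for a literal $L$, or
2. $D=C\{X/t\}$, where $X$ is a variable of $C$ and $t$ is another variable of $C$ or an element of $T$.

**Lemma 5.** *Let $C,D\in U$ have length at most $m$. Then $C\succeq D$ iff a renaming of $D$ is reachable from $C$ by $\rho_L$. The substitution steps can be taken first.*

*Proof.* Every step is a specialization. Conversely, let $C\theta\subseteq D$. As long as the current clause has a variable $X$ with $X\theta=t\theta$ for some $t$ as in step 2, apply $\{X/t\}$. This ends with a renaming of $C\theta$. Then add the missing literals of $D$ in an admissible order of $D$. All intermediate clauses are valid by Lemma 2(a), have length at most $m$, and subsume $D$. So they lie in $U$. ∎

We need the graph of $\rho_L$ on shapes. The next lemma adapts the data structure of Ramon and Nijssen [14] to valid clauses. We write $\mathrm{Aut}(G)$ for the group of permutations of the variables of $G$ that map $G$ to itself. For a permutation group given by generators, pointwise stabilizers and polynomial-size generating sets can be computed in polynomial time [6].

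**Lemma 6.** *Suppose $U$ has $N$ shapes of length at most $m$. With $m^{O(1)}N$ steps and membership tests for $U$, one can build a table with one representative of each. Given a clause of one of these shapes, the table yields its representative and a renaming onto it in time $m^{O(1)}$.*

*Proof.* An *extension* of a representative $G$ is a literal $L\notin G$ with $G\cup\{L\}\in U$. Its new variables are given standard names in order of first occurrence. Thus $G$ has polynomially many extensions, and $\mathrm{Aut}(G)$ permutes them. With $G$ we store generators of $\mathrm{Aut}(G)$. If $|G|<m$, we also store, for each extension $L$, a pointer to the representative of $G\cup\{L\}$ and a renaming onto it.

To look up a clause, order it admissibly and follow the pointers from $\Box$, composing the renamings.

Suppose that lookups work up to length $j$. Consider each clause $D$ formed by extending a representative of length $j$. For every $L\in D$ such that $D\setminus\{L\}$ is valid, look up the representative $G$ of $D\setminus\{L\}$. The renaming carries $L$ to an extension of $G$. Move this extension to the least member $L^*$ of its orbit under $\mathrm{Aut}(G)$.

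The pair $(G,L^*)$ determines, and is determined by, the clause $D$ with marked literal $L$, up to renaming. The least of these pairs is therefore a complete invariant of the shape of $D$. For that pair take $G\cup\{L^*\}$ as the representative. The computation also gives a renaming of $D$ onto it. The invariants are kept in a search tree.

The literals $L$ that yield the least pair form one orbit of $\mathrm{Aut}(D)$, and each comes with a renaming onto $G\cup\{L^*\}$ that sends it to $L^*$. These renamings give coset representatives for the stabilizer of $L^*$ in $\mathrm{Aut}(G\cup\{L^*\})$. That stabilizer is the pointwise stabilizer in $\mathrm{Aut}(G)$ of the old variables of $L^*$, extended by the identity. So the new group is also found in polynomial time. ∎

**Theorem 7.** *Let $U$ be closed, with $N$ shapes of length at most $m$. With $m^{O(1)}N$ steps and membership tests for $U$, one can compute a reduced representative of each hypothesis of $U$ of length at most $m$, and tabulate a perfect operator for $\succeq$ on these hypotheses.*

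*Proof.* By Lemma 6 we can build the graph of $\rho_L$ on shapes, which has $m^{O(1)}N$ arcs. By Lemma 5 its strongly connected components are the hypotheses. Compute the components and a topological order of them, more general ones first [16]. Choose a shortest clause in each.

For each component $D\ne\Box$, let its *parent* be the last component $C\ne D$ in this order that has an arc into $D$. Let $\rho(C)$ be the set of children of $C$. This is a tree rooted at $\Box$ that contains all the hypotheses, so $\rho$ is optimal.

Suppose that $C$ is the parent of $D$ and $C\succ E\succ D$ within the space. A path from $E$ to $D$ enters $D$ from $E$ or from a component later than $E$. That component is later than $C$, a contradiction. So the children of $C$ are covers of $C$, and distinct covers are incomparable. ∎

*Remark.* If the MSC is part of the input, a running time polynomial in its size, in $m$ and in the number of *hypotheses* would imply FPT = W[1]. Take the mode $p(-,-)$, a symmetric loopless graph as MSC, and $m=k(k-1)$. The number of hypotheses is bounded by a function of $k$, and they include the $k$-clique iff the graph contains one.

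## 4 Counting clauses with variable dependencies

**Theorem 8.** *In every non-trivial language, $N_0+\dots+N_m\le m^{O(1)}R_m$. If $r\ge3$, all but $o(N_m)$ shapes of length $m$ are reduced.*

Throughout this section $m$ is large, logarithms are natural, and

$$\nu=\frac m{\log m},\qquad \lambda=\lambda_m=\frac{\nu^r}{m}=\frac{m^{r-1}}{\log^r m}.$$

We shall see that a typical clause has about $\nu$ variables, and that one more literal multiplies the number of shapes by at least a constant times $\lambda$. So a property is rare if it lets us delete $k$ literals, keeping the clause valid, and describe them with far fewer than $\lambda^k$ choices.

The letters $c$ and $K$ denote positive constants that depend only on the language and may change between occurrences. A set of shapes of length $m$ is *negligible* iff, for every fixed $A$, it eventually has at most $m^{-A}N_m$ members. A set of terms *spans* the literals whose arguments all lie in it.

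Fix a predicate $p$ of arity $r$. A *loop* is a literal $p(t,\dots,t)$. Take also the first literal containing a variable in an admissible ordering of some valid clause. Its inputs lie in $T$. Putting $X$ in all its output positions gives a literal $\gamma(X)$ that is valid on its own. In particular, $N_j\geq1$ for all $j$.

### 4.1 Growth and symmetry

Let $V(n,m)$ be the set of valid clauses of length $m$ whose variables are exactly $X_1,\dots,X_n$, and let $v(n,m)=|V(n,m)|$. Give the shape of $G$ the *weight* $1/|\mathrm{Aut}(G)|$. The total weight is

$$W_m=\sum_n \frac{v(n,m)}{n!}\le N_m.$$

Adding a $p$-literal, as Lemma 2(b) permits, gives

$$m\,v(n,m)\ge(n^r-m)\,v(n,m-1).\tag{2}$$

**Lemma 9.** *(a) $(c\lambda)^m\le W_m\le(K\lambda)^m$.*

*(b) There are constants $0<a_1<a_2$ such that the shapes whose number of variables is outside $[a_1\nu,a_2\nu]$ have total weight at most $2^{-m}W_m$.*

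*(c) $W_{m-k}\le(K/\lambda)^kW_m$ for $0\le k\le m$.*

*Proof.* Let $n=\lceil\nu\rceil$. Taking $\gamma(X_1),\dots,\gamma(X_n)$ and $m-n$ further $p$-literals shows that

$$v(n,m)\ge\binom{n^r-n}{m-n}\ge(\lambda/2)^{m-n}.$$

Both $\lambda^n$ and $n!$ are at most $K^m$, which gives the lower bound in (a).

For arbitrary $n\le rm$, put $x=(n+1)/\nu$. There are at most $K(n+1)^r$ possible literals, so $v(n,m)\le(K\lambda x^r)^m$. If $x\ge1$, then $n!\ge e^{xm/2}$. This gives the upper bound in (a). It also gives (b), since $x^r\to0$ as $x\to0$ and $x^re^{-x/2}\to0$ as $x\to\infty$.

By (2) and (b), $W_j\ge c\lambda_jW_{j-1}$ for large $j$. After decreasing $c$, we have $W_j\ge c\,j^{r-1}(\log m)^{-r}W_{j-1}$ for all $1\le j\le m$. Multiply these inequalities and use $m(m-1)\cdots(m-k+1)\ge(m/e)^k$. ∎

**Lemma 10.** *(a) $N_m\le\exp(\log^4m)\,W_m$.*

*(b) Outside a negligible set of shapes, all but $O(\log^5m)$ variables are fixed by every automorphism.*

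*(c) Every set of shapes of total weight at most $\exp(-\log^7m)\,W_m$ is negligible.*

*(d) $N_{m-k}\le(K/\lambda)^kN_m$ for $0\le k\le m$.*

*Proof.* Let $\pi\in\mathrm{Aut}(G)$ move $\ell>0$ literals. Merge each cycle of $\pi$ into one variable. The result $Q$ is valid by Lemma 2(a). Let its length be $m-j$. Each orbit of literals under $\pi$ becomes one literal. Hence there are at most $j$ non-trivial orbits, and $\ell\le2j$.

We can recover $G$ from $Q$ and the following data.

- The multiset of images of the non-trivial orbits: at most $\binom{m+j}{j}$ choices.
- The sequence of their lengths: at most $2^{2j}$ choices.
- For one literal in each such orbit, the cycle length of each argument and its offset in that cycle. For an orbit of length $u$ the cycle lengths divide $u$, so there are at most $u^{2r}\le2^{2ru}$ choices.

Altogether there are at most $(Km/j)^j$ choices.

Put $B_m=\max_{i\le m}N_i/W_i$, and let $y\ge\log^3m$. By Lemma 9(c) and $m/\lambda\le K\log^2m$, the number of shapes with an automorphism that moves more than $y$ literals is at most

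$$\sum_{j>y/2}N_{m-j}\Big(\frac{Km}{j}\Big)^j\le B_mW_m\sum_{j>y/2}\Big(\frac{K\log^2m}{j}\Big)^j\le e^{-y}B_mW_m.$$

Consider any other shape. A literal that is moved by some automorphism is moved by at least half of them, so there are at most $2y$ such literals. An automorphism that fixes a literal fixes its variables. Hence $|\mathrm{Aut}(G)|\le(2y)^{2y}$.

Taking $y=\log^3m$ gives $N_m/W_m\le(2y)^{2y}+B_m/2$. Therefore $B_m\le\max(B_{m-1},\,2(2y)^{2y})$, and (a) follows.

Now take $y=\log^5m$. By (a), the exceptional shapes are negligible. The others satisfy (b), and each has weight at least $\exp(-\log^6m)$. This proves (c).

By (b), (c) and Lemma 9(b), at least half of the shapes of length $m-1$ have at least $c\nu$ variables fixed by all automorphisms. Add a new $p$-literal on these variables and mark it. Different choices give marked clauses that are not renamings of each other. Thus

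$$mN_m\ge\tfrac12\big((c\nu)^r-m\big)N_{m-1},$$

and (d) follows as in Lemma 9(c). ∎

### 4.2 Typical valid clauses

The *degree* of a term is the number of literals that contain it. Deletion alone cannot bound the degrees, because the literals at a term may all be needed to supply inputs. We rewire them instead, and use a random ordering to control the counting.

**Lemma 11.** *Outside a negligible set of shapes, all degrees are at most $\Delta=4\lceil\log^8m\rceil$.*

*Proof.* Put $h=\Delta/4$ and fix $n\in[a_1\nu,a_2\nu]$. We show that the fraction of $V(n,m)$ with a degree above $\Delta$ is at most

$$Km\,(K\log m)^h/h!\,.\tag{3}$$

Lemmas 9(b) and 10(c) then finish the proof.

Let $E$ consist of the clauses in $V(n,m)$ that have $h$ literals with a common term whose deletion leaves a member of $V(n,m-h)$. By (2),

$$|E|\le Kn\,\frac{(Kn^{r-1})^h}{h!}\Big(\frac{2m}{n^r}\Big)^hv(n,m),$$

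so $E$ obeys (3). If $G\notin E$, then by Lemma 2(c) each term lies in fewer than $h$ non-introducing literals of any admissible ordering.

Order a valid clause $G$ at random as follows. At each step, choose uniformly among the *available* literals: the unused ones whose inputs, in some mode, belong to $T$ or have already occurred. Let $P(G,\omega)$ be the probability of the admissible ordering $\omega$. These numbers sum to 1 for each $G$.

Suppose that $G\notin E$ has a term $t$ of degree above $4h$, and fix $\omega$. Number by $1,2,\dots$ the introducing literals that come after the first literal containing $t$. If $t\in T$, number all introducing literals. More than $3h$ numbered literals contain $t$. Choose $h$ of them, with numbers $2h\le i_1<\dots<i_h$, and one position of $t$ in each. Call $t$, the numbers and the positions the *data* of $(G,\omega)$.

In the chosen literal with number $i$, replace this occurrence of $t$ by a variable introduced by one of the literals numbered $1,\dots,i-1$. We require that the result is not already in $G$. If it were, it would be a non-introducing literal containing a fixed variable introduced by literal $i$. So fewer than $h$ replacements are excluded, and at least $i-h\ge i/2$ remain.

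Make such replacements in all $h$ literals. The new literals are pairwise distinct, since each contains a variable absent from the earlier ones. Call the result $(G',\omega')$.

No first occurrence of a variable has changed, so $G'\in V(n,m)$ and $\omega'$ is admissible. Each replacement variable becomes known later than $t$. Hence no literal becomes available earlier than before, and

$$P(G',\omega')\ge P(G,\omega).$$

Given the data, $(G',\omega')$ determines $(G,\omega)$ and the replacements. Therefore the sum of $P(G,\omega)$ over all pairs with given data is at most $v(n,m)\prod_j(2/i_j)$. Summing over the data bounds the number of these clauses $G$ by

$$v(n,m)\cdot Km\cdot\frac1{h!}\Big(2r\sum_{i\le m}\frac1i\Big)^h,$$

which again obeys (3). ∎

**Lemma 12.** *For all constants $\alpha>0$ and $0<b_1<b_2$ there is $\delta\in(0,\frac13)$ such that the following holds for $n\in[b_1\nu,b_2\nu]$. In all but a fraction $e^{-\delta m}$ of the clauses in $V(n,m)$, for any sets $Y,Z$ of at least $\alpha\nu$ variables each, at least $\delta m$ of the $p$-literals have their first argument in $Y$ and all others in $Z$. The sets may coincide.*

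*Proof.* A *skeleton* is a valid clause with variables exactly $X_1,\dots,X_n$ and at most $n$ literals. Every $G\in V(n,m)$ contains at least one skeleton, by Lemma 2(c), and at most $\sum_{i\le n}\binom mi=e^{o(m)}$.

Fix a skeleton and complete it uniformly at random to $m$ literals, without new variables. Every completion is valid. For fixed $Y$ and $Z$, the number of added literals of the required form is hypergeometric with mean at least $\beta m$, for a constant $\beta>0$. By Hoeffding's inequality [10], it is below $\beta m/2$ with probability at most $e^{-\beta^2m/2}$.

There are $4^n=e^{o(m)}$ pairs $Y,Z$. Summing over all skeletons shows that the exceptional fraction of $V(n,m)$ is at most $e^{-\beta^2m/2+o(m)}$. ∎

**Lemma 13.** *For every $A$ there is an integer $d$ such that, in all but $m^{-A}N_m$ shapes, every set of $t\le m^{1-1/(2r)}$ terms spans at most $dt$ literals.*

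*Proof.* Let $d\ge2$, and suppose that such a set spans more than $dt$ literals. At most $t$ of them are introducing. Delete $k=(d-1)t$ of the others. By Lemmas 2(c) and 10(d), the number of shapes concerned is at most

$$N_{m-k}(Km)^t\binom{Kt^r}{k}\le N_m(Km)^t\Big(\frac{Kt^{r-1}}\lambda\Big)^k\le N_m\big(Km^{1-(d-1)/5}\big)^t.$$

Take $d$ large and sum over $t\ge1$. ∎

### 4.3 Large and small retractions

**Lemma 14.** *For all fixed $A$ and $\varepsilon>0$, at most $m^{-A}N_m$ shapes without loops have a retraction that moves more than $\varepsilon\nu$ variables.*

*Proof.* Take $d$ from Lemma 13 for the exponent $A+1$, and put $\alpha=\varepsilon/(2rd+2)$. By Lemmas 9(b) and 10(c), we may assume that $G$ has $n\in[a_1\nu,a_2\nu]$ variables and satisfies the conclusions of Lemmas 12 and 13. Let $f$ be the retraction.

Let $F$ be the set of terms onto which $f$ maps more than $m^{1/(2r)}$ variables. Then $|F|\le m^{1-1/(2r)}$. So every non-empty subset of $F$ has a term that lies in at most $rd$ of the literals spanned by the subset. As $G$ has no loops, we can colour $F$ greedily with $rd+1$ colours so that no colour class spans a $p$-literal.

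The variables mapped into one colour class then span no $p$-literal either. By Lemma 12 there are fewer than $\alpha\nu$ of them. Hence at least $\varepsilon\nu/2$ moved variables are mapped outside $F$. By Lemma 12 again, these variables span at least $j=\lceil\delta m\rceil$ literals. Choose $j$ such literals. Their images under $f$ are among the other $m-j$ literals of $G$.

Now describe $G$ in three stages.

- Give $n$ and $f$: at most $K^m$ choices.
- Give the other $m-j$ literals: at most $(K\lambda)^{m-j}$ choices.
- Give the $j$ chosen literals. A literal with all arguments outside $F$ has at most $m^{1/2}$ preimages whose arguments are variables. So there are at most $(e\,m^{3/2}/j)^j\le(e\,m^{1/2}/\delta)^j$ choices.

Since $\lambda\ge m^{1-o(1)}$, the total is at most $(K\lambda)^m m^{-\delta m/3}$. This is negligible, because $N_m\ge(c\lambda)^m$. ∎

Call a variable *private* iff it occurs in only one literal.

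**Lemma 15.** *There is $\varepsilon>0$ such that the following holds for every fixed $J\ge1$. Consider the shapes with all degrees at most $\Delta$ and, if $r=2$, with no private variable. At most $m^{-J/4}N_m$ of them have a retraction that moves at most $\varepsilon\nu$ variables and removes at least $J$ literals.*

*Proof.* Let $f$ be such a retraction of $G$. Then $H=Gf$ is valid and has degrees at most $\Delta$. Join two moved variables if they share a literal. A connected component $S$, together with the literals that meet it, is a *piece*. The pieces partition $G\setminus H$. If $r=2$, every piece has at least two literals.

*Describing a piece.* For fixed $H$, we bound the number of pieces with $s\le\varepsilon\nu$ variables and $k$ literals, up to renaming of $S$.

Start from one variable of $S$ and give its image, in at most $Km$ ways. Explore the variables in order of discovery. When exploring $Y$, run through its literals and *select* each one that contains a still undiscovered variable of $S$. If $t$ literals are selected in all, then

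$$(s-1)/(r-1)\le t\le\min(s-1,k).$$

The numbers of literals selected at the successive variables can be given in at most $2^{s+t}\le K^{t+1}$ ways.

Consider a literal selected at $Y$. Its image contains the known term $Yf$, so there are at most $\Delta$ choices for the image. A constant number of choices tells us which positions hold $Y$, which hold unmoved terms, and how the newly discovered variables are placed. The image determines the unmoved terms and the images of the new variables. At most $r-2$ positions remain, and they hold variables discovered earlier. So each selected literal has at most $K\Delta s^{r-2}$ descriptions.

Now $f$ is known on $S$. Each other literal of the piece either has all its arguments in $S$, or contains both a variable of $S$ and an unmoved term. There are at most $Ks^r$ candidates of the first kind. Choosing that variable and then the image shows that there are at most $K\Delta s^{r-1}$ of the second kind.

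Let $e(s,k)$ be the resulting bound, which is independent of $H$. Let $z=K/\lambda$ be the factor in Lemma 10(d). Then

$$e(s,k)\,z^k\le Km\sum_t a^t\frac{b^{k-t}}{(k-t)!},\qquad a=K\Delta s^{r-2}z,\quad b=K(s^r+\Delta s^{r-1})z.\tag{4}$$

*Pieces with many variables.* We have $a\le m^{-1+o(1)}\le m^{-3/4}$. Since $\nu^{r-1}/\lambda=\log m$, we also have $b\le s(K\varepsilon\log m+o(1))$. Fix $\varepsilon$ so small that $\exp(b)\le m^{s/(4r)}$. Then (4) and the lower bound on $t$ give

$$\sum_ke(s,k)\,z^k\le Km\cdot m^{-3(s-1)/(4r)}\,m^{s/(4r)}\le m^{2-s/(2r)}.$$

The sum of this over $s>s_0=2r(J+3)$ is $O(m^{-J-1})$.

*Pieces with few variables.* For $s\le s_0$, both $a$ and $b$ are at most $m^{-(r-1)+o(1)}$. Moreover $(r-1)k-1\ge k/2$, because $k\ge2$ when $r=2$. So (4) gives $e(s,k)z^k\le m^{-k/3}$.

Combining the two ranges, with $k\ge2$ when $r=2$, we obtain

$$\xi=\sum_{s,k}e(s,k)\,z^k\,m^{\min(k,J)/4}=o(1).$$

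The shape of $G$ is determined by a representative of $H$ and a list of pieces. If their lengths are $k_1,\dots,k_q$, there are at most $z^{k_1+\dots+k_q}N_m$ choices for $H$. Also $\sum k_i\ge J$ implies $\sum\min(k_i,J)\ge J$. The number of shapes is therefore at most

$$m^{-J/4}N_m\sum_{q\ge1}\xi^q\le m^{-J/4}N_m.\qquad∎$$

### 4.4 Proof of Theorem 8

By Lemma 10(d), $N_0+\dots+N_m\le2N_m$. So it suffices to compare $R_m$ with $N_m$.

**The case $r\ge3$.** We first show that only $o(N_m)$ shapes have a loop. By Lemmas 9(b) and 10, we may consider only shapes with at least $c\nu$ variables fixed by all automorphisms. Replace one loop $p(t,\dots,t)$ by a new literal $p(t,Y_2,\dots,Y_r)$, where the $Y_i$ are such variables, and mark that literal.

The result is valid. If the loop was introducing, its mode has no inputs, and the new literal can take its place. Otherwise Lemma 2(b,c) applies. The marked clause determines the original shape and the choice of the $Y_i$. Hence the number of these shapes is at most

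$$\frac{mN_m}{(c\nu)^{r-1}-m}=o(N_m).$$

Lemmas 11, 14 and 15, the last with $J=1$, now show that all but $o(N_m)$ shapes are reduced.

**The case $r=2$.** Here we remove all loops and private variables at the cost of a constant number of extra literals.

Call two literals with private variables *twins* iff they differ only by a renaming of those variables. If $G$ has three mutual twins, deleting two of them leaves an instance of $G$, which is valid. So at most $KmN_{m-2}=o(N_m)$ shapes have three mutual twins. Let $G$ represent any other shape.

Fix a valid clause $\Gamma$ without loops or private variables, whose variables are not in $G$ and include $Z_0,Z_{11},Z_{12},Z_{21},Z_{22}$. To obtain one, take five copies of $\gamma$ with distinct new variables in all output positions, and add $p(Y,Y')$ for all distinct variables $Y,Y'$ of these copies.

Transform $G$ as follows.

1. Number the one or two members of each twin class. If a private variable first occurs at position $i$ of the member numbered $j$, substitute $Z_{ij}$ for it.
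2. Replace every loop $p(t,t)$ by $p(Z_0,t)$.
3. Add $\Gamma$.

The result is valid, with $\Gamma$ ordered first. Steps 1 and 2 keep distinct literals distinct. So the result has no loops or private variables, and its length lies between $m$ and $m+|\Gamma|$.

To recover $G$, it suffices to know where the variables of $\Gamma$ are and which literals of $\Gamma$ were present before step 3. One then undoes step 2 and replaces the $Z_{ij}$ by new variables, separately in each literal. Thus the transformation is at most $m^{O(1)}$-to-one on shapes.

Apply this to the shapes of length $m-|\Gamma|$, and use (1). There is a constant $A\ge1$ such that, for some $i\in[m-|\Gamma|,m]$, at least $4i^{-A}N_i$ shapes of length $i$ have no loops or private variables. By Lemmas 11, 14 and 15, with $J=4A$, at least $i^{-A}N_i$ of them lose fewer than $J$ literals when reduced.

Adding fewer than $J$ literals to one reduced clause produces only $m^{O(1)}$ shapes. Hence $R_m\ge N_i/m^{O(1)}$, and (1) gives $R_m\ge N_m/m^{O(1)}$. ∎

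## 5 Non-redundant search at polynomial cost

**Theorem 16.** *Fix a non-trivial language as in Section 2.*

*(a) For each $m$, a perfect refinement operator for ordinary subsumption on all hypotheses of length at most $m$ can be tabulated in time $m^{O(1)}R_m$.*

*(b) A deterministic algorithm lists exactly one reduced valid clause from each hypothesis, in order of non-decreasing length. The delay before each clause is polynomial in the length of that clause.*

*Proof.* Part (a) follows from Theorems 7 and 8, with $U$ the set of all valid clauses.

For (b), run the construction for $m=0,1,2,\dots$. At stage $m$, append the representatives of length exactly $m$ to a queue. By (1) and Theorem 8, stage $m\ge2$ ends within time $O(m^bR_{m-1})$, for a constant $b$.

If the $i$-th clause has length $m$, then $R_{m-1}<i\le R_m$. By Lemma 9(a) and Theorem 8, $R_{m-1}\ge2^m$ for large $m$. So the $i$-th clause is in the queue by time $O(i\log^b(i+1))$.

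Before releasing the $i$-th clause, run the construction for $K\log^b(i+1)$ further steps. Since $\sum_{j\le i}\log^b(j+1)\ge c\,i\log^b(i+1)$, the queue is never empty at a release if $K$ is large enough. Finally $i\le R_m\le m^{O(m)}$, so the delay is polynomial in $m$. ∎

The listing extends from clauses to programs. A *program* is a finite set of valid clauses with the common head, and its size is $\sum(|C|+1)$. Two programs are *equivalent* iff each clause of either is subsumed by a clause of the other. For non-recursive languages this is logical equivalence [15]. The classes correspond to finite antichains of hypotheses, and the reduced clauses of the antichain form a smallest member.

**Lemma 17.** *In a non-trivial language, $\sum_{k=0}^mN_kN_{m-k}=O(N_m)$.*

*Proof.* By symmetry, consider $k\le m/2$. The terms $k=0,1$ are $O(N_m)$. For $k\ge2$, Lemmas 9(a) and 10(a) give $N_k\le(K\lambda_k)^k$. By Lemma 10(d), there is therefore a constant $\eta>0$ such that $N_kN_{m-k}\le2^{-k}N_m$ for $2\le k\le\eta m$.

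Let $k>\eta m$. By Lemmas 10(a) and 9(b),

$$N_kN_{m-k}\le e^{o(m)}\sum_{n_1,n_2}\frac{v(n_1,k)\,v(n_2,m-k)}{n_1!\,n_2!},$$

where $n_1$ and $n_2$ range between two positive constant multiples of $\nu$. Put $n=n_1+n_2$. After multiplication by $n!$, a summand counts triples: a set $Y$ of $n_1$ of the variables $X_1,\dots,X_n$, a valid clause of length $k$ on $Y$, and a valid clause of length $m-k$ on the complement $Z$.

The union of the two clauses is valid. It has length $m-O(1)$, since only variable-free literals can be shared. It violates the conclusion of Lemma 12 for $Y$ and $Z$, and it arises from at most $K2^n=e^{o(m)}$ triples. Hence $N_kN_{m-k}\le e^{-\delta m+o(m)}N_m$ for a constant $\delta>0$, uniformly in this range. ∎

**Theorem 18.** *For a fixed non-trivial language as in Section 2, one smallest program from each equivalence class can be listed in order of non-decreasing size, with delay polynomial in the size.*

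*Proof.* Let $P_m$ count the sequences of shapes of total size $m$. Then $P_0=1$ and $P_m=\sum_{k<m}N_kP_{m-1-k}$. If $P_i\le BN_{i-1}$ for $1\le i<m$, Lemma 17 gives

$$P_m\le N_{m-1}+B\cdot O(N_{m-2}).$$

Since $N_{m-2}=o(N_{m-1})$, induction with a large constant $B$ yields $P_m=O(N_{m-1})$.

By Lemma 5, valid clauses satisfy $C\succeq D$ iff one of the following holds:

- $C$ and $D$ have the same shape;
- $C'\succeq D$ for some $C'$ obtained from $C$ by one substitution step of $\rho_L$;
- $C\succeq D\setminus\{L\}$ for some $L\in D$ such that $D\setminus\{L\}$ is valid.

Each recursive call removes a variable from $C$ or a literal from $D$, and never increases a length. By Lemmas 6 and 17, we can thus tabulate $\succeq$ on all pairs of shapes of total length at most $m$ in time $m^{O(1)}N_m$.

Now run through the sequences of total size $m$. Keep those whose members are reduced, pairwise incomparable and in table order. This yields each class of size $m$ once, in time $m^{O(1)}N_m$.

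The one-clause programs alone provide $R_{m-2}\ge N_m/m^{O(1)}$ classes of smaller size, and there are at most $m^{O(m)}$ classes of size at most $m$. So the queue argument of Theorem 16(b) applies. ∎

The exponents in these results depend on the language and have not been optimized. The tables are within a polynomial factor of the size of the output, so they are exponentially large in $m$, and the perfect operator is tabulated before the search begins. We do not know whether polynomial delay is possible in polynomial space. We also leave open for which *fixed* MSCs or type declarations the cost per shape in Theorem 7 can be turned into a polynomial cost per hypothesis.
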